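# MONOTONE CONVERGENCE OF EM FOR CONCAVE LIKELIHOODS AND THE VARIANCE FUNCTION OF EXPONENTIAL-FAMILY COMPLETE DATA

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the EM algorithm when the complete data come from a regular exponential family and the log-likelihood is concave in the mean parameter on a region containing the starting point. The region is a missing-data Kullback-Leibler (KL) ball about the maximizer, and may be the whole space. We prove that, in all such problems, each iteration reduces the complete-data KL distance to the maximizer by at least the current log-likelihood deficit if and only if the variance function of the family is convex. This covers all families with independent infinitely divisible components and gives a $1/i$ bound on the deficit after $i$ iterations. In dimension two or more we obtain two further classifications. Penalized EM is monotone in the corresponding distance, for all such problems and all convex penalties, if and only if the family is an affine image of independent Gaussian and Poisson variables. Also, a continuous distance that is monotone in all such unpenalized problems must be a function of the KL distance. For Poisson complete data and globally concave log-likelihoods we extend the convergence result to boundary maximizers and apply it to emission tomography with log-concave detector responses. For a pair of binomial counts we show that no uniform rate holds, even under global concavity.

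*Key words and phrases:* Convergence rates, Kullback-Leibler distance, penalized EM, region of monotone convergence, tomographic imaging, variance function.

## 1. Introduction

The expectation-maximization (EM) algorithm of Dempster, Laird and Rubin (1977) never lowers the likelihood. It does not follow that each iterate $\theta^{i+1}$ is closer than $\theta^i$ to the maximum likelihood (ML) estimate $\theta^*$. Hero and Fessler (1995) asked in which norms, and from which starting points, this stronger property holds. Their two examples behaved differently. In a linear Gaussian model, convergence is monotone from every starting point in the norm given by the complete-data Fisher information. In emission computed tomography (ECT) they obtained monotonicity after a logarithmic transformation, but only in the final iterations and only for a strictly positive limit.

Both norms are quadratic approximations to the complete-data Kullback-Leibler (KL) distance $K(\theta^*,\theta)$. In both examples the log-likelihood $L$ is concave, and it is known that

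$$K(\theta^*,\theta^{i+1})\le K(\theta^*,\theta^i)-\{L(\theta^*)-L(\theta^i)\}. \tag{1}$$

This inequality gives monotone convergence together with the bound $L(\theta^*)-L(\theta^i)\le K(\theta^*,\theta^0)/(i+1)$. For Gaussian complete data it is the classical inequality for a gradient step on a smooth concave function (cf. Baillon and Haddad (1977)). For ECT and for mixture proportions it goes back to Csiszár and Tusnády (1984) and Vardi, Shepp and Kaufman (1985); see also Zhao (2021) and Aubin-Frankowski, Korba and Léger (2022). Chu and Li (2026) recently obtained the $1/i$ bound for a class of log-homogeneous objectives. In our terms, their result covers concave unpenalized problems with Poisson complete data whose total count is observed.

The results that we know for general complete data use other hypotheses. Douc and Le Corff (2023) derive asymptotic rates, and Caprio and Johansen (2024) assume a logarithmic Sobolev inequality. Kunstner, Kumar and Schmidt (2021) obtain the bound $K(\theta^0,\theta^*)/i$ for exponential families when $L$ is concave in the natural parameter. The ECT log-likelihood is concave in the mean parameter but generally not in the natural one, and $K(\theta^0,\theta^*)$ is infinite when $\theta^*$ has a zero pixel.

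In this paper we determine the regular exponential families for which concavity in the mean parameter, on a region of the kind specified in Definition 1, implies (1). They are exactly the families whose variance function is convex. For two or more parameters we prove two further statements. If convex penalties are also allowed, the corresponding distance is always monotone exactly when the variance function is affine. By a theorem of Letac (1989), this leaves only the two families in the examples of Hero and Fessler, and their products. Moreover, the KL distance cannot be replaced: every continuous distance that is monotone in all unpenalized concave problems is a function of it. In particular, a norm in the mean or natural parameter serves for every $\theta^*$ only in the Gaussian family.

Section 2 proves the sufficient conditions and Section 3 the converses. Section 4 treats Gaussian models, ECT with boundary estimates and imperfect detectors, and a binomial family for which concavity gives no uniform rate.

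## 2. The EM Algorithm for an Exponential Family

Let the complete data, or their sufficient statistics, be independent $p$-vectors $X_1,\dots,X_N$ with density $\exp\{\eta^Tx-A(\eta)\}$ with respect to a measure $\nu$. We assume that the family is regular: $\Omega=\{\eta:A(\eta)<\infty\}$ is open and $\nu$ is not carried by a hyperplane. Then $A$ is real analytic, and $\theta=\nabla A(\eta)$ maps $\Omega$ diffeomorphically onto the interior $\Theta$ of the convex hull of the support of $\nu$ (Barndorff-Nielsen (1978)). We use the mean $\theta$ as the parameter and write $\eta=\eta(\theta)$.

The *variance function* is $V(\theta)=\nabla^2A(\eta(\theta))$. With $A^*$ the convex conjugate of $A$, the KL distance per observation is

$$K(a,\theta)=A^*(a)-a^T\eta(\theta)+A(\eta(\theta)),\qquad \nabla_\theta K(a,\theta)=V(\theta)^{-1}(\theta-a). \tag{2}$$

The sets $\{\theta:K(a,\theta)\le r\}$ are compact, and they are convex in the coordinates $\eta$. For $a$ in a compact subset of $\Theta$ we have $K(a,\theta)\ge c|\eta|-c'$ with $c>0$.

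Write $V'(\theta)[h]$ for the derivative of $V$ in the direction $h$, and put

$$\Delta(a,\theta)=V(a)-V(\theta)-V'(\theta)[a-\theta].$$

We call $V$ *convex* if $z^TV(\theta)z$ is convex in $\theta$ for each $z$. Equivalently, $\Delta\succeq0$ everywhere, where $\succeq$ is the semidefinite order.

When $p=1$ we have $V''=(\ln A'')''/A''$, so $V$ is convex exactly when $A''$ is log-convex. This holds for every infinitely divisible family, because the Lévy-Khintchine formula exhibits $A''$ as the Laplace transform of a positive measure. Hence $V$ is convex whenever the components are independent and infinitely divisible, for example Gaussian, Poisson, gamma or negative binomial. The binomial variance function is strictly concave. The function $V$ is affine if and only if the family is an affine image of a product of Poisson families and Gaussian families with known variance (Letac (1989); see also Casalis (1996)).

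The incomplete data $Y$ arise from the complete data by a mechanism that does not involve $\theta$. Let $S=N^{-1}\sum X_j$. The log-likelihood per observation has the form

$$L(\theta)=B(\eta)-A(\eta),\qquad B(\eta)=\frac1N\ln\int e^{N\eta^T\sigma}\,m(d\sigma),$$

where the conditional law of $S$ given the observed $Y$ is proportional to $e^{N\eta^T\sigma}m(d\sigma)$. Define

$$s(\theta)=\nabla B(\eta)=E\{S|Y;\theta\},\qquad W(\theta)=\nabla^2B(\eta)=N\,\mathrm{Cov}\{S|Y;\theta\}.$$

A *problem* for the family is a choice of $N$, mechanism and observed value for which $B$ is finite on $\Omega$ and $s$ maps $\Theta$ into $\Theta$. Derivatives of $A$ and $B$ are taken in $\eta$, and derivatives of $L$ in $\theta$.

Given a penalty $P:\Theta\to(-\infty,\infty]$, the objective is $\Phi=L-P$. The EM algorithm is

$$\theta^{i+1}\in\operatorname*{argmax}_{\theta\in\Theta}Q(\theta,\theta^i),\qquad Q(\theta,\bar\theta)=-K(s(\bar\theta),\theta)-P(\theta), \tag{3}$$

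where we assume that the maximum is attained. If $P=0$, then $\theta^{i+1}=s(\theta^i)$.

The KL distance between the conditional laws, divided by $N$, is

$$H(a,\theta)=B(\eta)-B(\eta(a))-s(a)^T(\eta-\eta(a))\ge0 .$$

For $P(a)<\infty$, substitution gives

$$D_a(\theta)\stackrel{\rm def}{=}Q(a,a)-Q(\theta,a)=H(a,\theta)+\Phi(a)-\Phi(\theta). \tag{4}$$

When $\theta^*$ maximizes $\Phi$ we write $D=D_{\theta^*}$, so that $D\ge H(\theta^*,\cdot)\ge0$. This is the distance that we follow. In smooth cases its quadratic part at $\theta^*$ is half the squared norm used by Hero and Fessler. If $P=0$, then $s(\theta^*)=\theta^*$ and $D=K(\theta^*,\cdot)$.

**Definition 1.** Let $a\in\Theta$ and $0<\delta\le\infty$. The set $\mathcal R=\{\theta:H(a,\theta)\le\delta\}$ is a *concavity region* about $a$ if $\eta(\mathcal R)$ is closed in $\mathbb R^p$ and $\nabla^2L\preceq0$ on $\mathcal R$.

The closedness condition is automatic if $\mathcal R$ is compact or if $\Omega=\mathbb R^p$. Thus $\Theta$ itself is a concavity region when $\Omega=\mathbb R^p$ and $L$ is concave. In any family a concavity region about $\theta^*$ exists if $L$ is concave near $\theta^*$ and $W(\theta^*)\succ0$, even when the observed information is singular.

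Let $\rho(\theta)$ denote the spectral radius of $V(s(\theta))^{-1}W(\theta)$.

**Theorem 1.** *Assume either (i) $V$ is convex and $P=0$, or (ii) $V$ is affine and $P$ is convex. Let $\theta^*\in\Theta$ maximize $\Phi$, let $\mathcal R$ be a concavity region about $\theta^*$, and start (3) at $\theta^0\in\mathcal R$ with $P(\theta^0)<\infty$. Then $\alpha=\sup_{\mathcal R}\rho\le1$, and:*

1. *all iterates lie in $\mathcal R$ and satisfy*
$$D(\theta^{i+1})\le\alpha\,\big[D(\theta^i)-\{\Phi(\theta^*)-\Phi(\theta^i)\}\big]; \tag{5}$$
2. *$\Phi(\theta^*)-\Phi(\theta^i)\le D(\theta^0)/(i+1)$ for all $i\ge0$;*
3. *$\alpha<1$ if $\mathcal R$ is compact and $\nabla^2L\prec0$ on $\mathcal R$;*
4. *if $P=0$ and $\mathcal R=\Theta$, the iterates converge to a maximizer of $L$.*

When $P=0$, the matrix $V(s)^{-1}W$ is the Jacobian of the EM map in natural coordinates, and $\rho(\theta^*)$ is the usual root convergence factor. Hero and Fessler require a bound on an averaged version of this matrix in one fixed norm. With the KL distance, a pointwise bound on its spectral radius suffices.

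The first step of the proof connects that bound to the variance function. The other two steps adapt known arguments. The second is a local form of the convexity of a dual objective, an idea used by Faust, Fawzi and Saunderson (2023) and Chu and Li (2026). The third is the four-point property of Csiszár and Tusnády (1984) for a jointly convex distance (Bauschke and Borwein (2001), Bauschke, Combettes and Noll (2006)).

**Proof of Theorem 1.** In Steps 1-3, $a$ is any point of $\Theta$ with $P(a)<\infty$, $\mathcal R$ is a concavity region about $a$, and $\alpha=\sup_{\mathcal R}\rho$.

*Step 1.* The chain rule gives $s(\theta)=\theta+V(\theta)\nabla L(\theta)$. Differentiate with respect to $\eta$. By symmetry of the third derivatives of $A$, the term in which $V$ is differentiated is $\nabla^3A[\nabla L]=V'[V\nabla L]=V'[s-\theta]$. Therefore

$$W=V+V'[s-\theta]+V\,\nabla^2L\,V=V(s)-\Delta(s,\theta)+V\,\nabla^2L\,V, \tag{6}$$

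where omitted arguments are $\theta$. On $\mathcal R$, convexity of $V$ now gives $W\preceq V(s)$. Hence $\alpha\le1$, and part 3 follows by compactness.

Identity (6) holds for any smooth $L$ if $s$ and $W$ denote the gradient and Hessian of $L+A$ in $\eta$. Applying it to $L=-K(a,\cdot)$, for which $s=a$ and $W=0$, gives

$$V(\theta)\,\nabla^2_\theta K(a,\theta)\,V(\theta)=V(a)-\Delta(a,\theta). \tag{7}$$

*Step 2.* We show that

$$K(s(a),s(\theta))\le\alpha H(a,\theta),\qquad\theta\in\mathcal R. \tag{8}$$

Let $E$ be the subspace parallel to the affine hull of the support of $m$. The range of $W$ is $E$ at every point, so the pseudoinverse $W^\dagger$ is smooth. Also $v=s(\theta)-s(a)\in E$. Solve $d\eta/dt=W^\dagger v$ backwards from the value $\eta(\theta)$ at $t=1$. Along the solution,

$$s=s(a)+tv,\qquad \frac{d}{dt}H(a,\cdot)=t\,v^TW^\dagger v .$$

For $0\le t\le1$ the solution therefore remains in the intersection of $\eta(\theta)+E$ with the closed convex set $\{H(a,\cdot)\le H(a,\theta)\}\subset\eta(\mathcal R)$.

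This intersection is bounded. Otherwise the closed convex set would contain a ray from $\eta(a)$ with direction in $E$. On such a ray $H(a,\cdot)$ starts at zero, is nonnegative and is strictly convex, so it is unbounded.

The solution thus exists on $[0,1]$. At $t=0$ the convex function $H(a,\cdot)$ of $\eta$ has zero gradient, so its value is zero. Using (2), we get

$$H(a,\theta)=\int_0^1t\,v^TW^\dagger v\,dt,\qquad K(s(a),s(\theta))=\int_0^1t\,v^TV(s(a)+tv)^{-1}v\,dt .$$

Now $v^TW^\dagger v=\max_z(2z^Tv-z^TWz)$, and $W\preceq\alpha V(s)$ along the solution. Hence $v^TV(s)^{-1}v\le\alpha\,v^TW^\dagger v$, which proves (8). (If $\alpha=0$, then $v=0$.)

*Step 3.* Let $\theta^+$ be the successor of $\theta\in\mathcal R$, and put $\sigma=s(\theta)$ and $\tau=s(a)$. We claim that $D_a(\theta^+)\le K(\tau,\sigma)$. If $P=0$ this is clear, since $D_a(\theta^+)=K(\tau,\sigma)-K(\tau,a)$.

In case (ii), $\Delta=0$. By (7), the second derivative of $K$ at a pair $(x,y)$ in the direction $(u,V(y)z)$ is

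$$u^TV(x)^{-1}u-2u^Tz+z^TV(x)z\ge0 .$$

So $K$ is jointly convex. With $K_1,K_2$ its partial gradients at $(\sigma,\theta^+)$,

$$K(\tau,a)\ge K(\sigma,\theta^+)+K_1^T(\tau-\sigma)+K_2^T(a-\theta^+).$$

By (2), the first two terms on the right add up to $K(\tau,\theta^+)-K(\tau,\sigma)$. By optimality of $\theta^+$ and convexity of $P$, the third is at least $P(\theta^+)-P(a)$. This proves the claim. Combining it with (8),

$$D_a(\theta^+)\le\alpha H(a,\theta),\qquad\theta\in\mathcal R. \tag{9}$$

Take $a=\theta^*$. By (4), inequality (9) is (5). It also gives $H(\theta^*,\theta^{i+1})\le D(\theta^{i+1})\le H(\theta^*,\theta^i)$, so the iterates stay in $\mathcal R$. Summing (5) with $\alpha$ replaced by 1, and using the fact that $\Phi(\theta^i)$ is nondecreasing, proves part 2.

In part 4 the iterates lie in a compact KL ball. By part 2, a cluster point $\theta^\infty$ maximizes $L$. Part 1, applied to this maximizer, shows that $K(\theta^\infty,\theta^i)$ is nonincreasing. It tends to zero along a subsequence, and hence $\theta^i\to\theta^\infty$. ∎

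## 3. Converse Results

Given a problem and a penalty, call the pair $(\theta^*,x)$ *admissible* if $\theta^*$ maximizes $\Phi$ over $\Theta$, $P(x)<\infty$, and $x$ lies in a concavity region about $\theta^*$. We write $x^+$ for the EM successor of $x$.

**Theorem 2.** *Consider any regular exponential family.*

1. *If $V$ is not convex, there are an unpenalized problem and an admissible pair for which*
$$K(\theta^*,x^+)>K(\theta^*,x)-\{L(\theta^*)-L(x)\}.$$
2. *If $p\ge2$ and $V$ is not affine, there are a problem, a convex penalty and an admissible pair for which $D(x^+)>D(x)$.*

**Theorem 3.** *Let $p\ge2$ and fix $\theta^*\in\Theta$. Let $U:\Theta\to\mathbb R$ be continuous. Suppose that $U(x^+)\le U(x)$ in every unpenalized problem, for every $x$ such that $(\theta^*,x)$ is admissible. Then $U$ is a nondecreasing function of $K(\theta^*,\cdot)$.*

*If for every $\theta^*$ some norm of $\theta-\theta^*$ has this property, the family is Gaussian with known covariance. The same is true for norms of $\eta(\theta)-\eta(\theta^*)$.*

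The proofs require actual incomplete-data problems whose likelihoods have a prescribed shape. The first lemma supplies them.

**Lemma 1.** *Let $\Gamma\subset\Theta$ be compact, let $\beta$ be continuous on $\Gamma$, and put $B_0(\eta)=\max_{\sigma\in\Gamma}\{\eta^T\sigma-\beta(\sigma)\}$. Suppose that $B_0$ is smooth near a compact set $C\subset\Omega$. There are problems with binary $Y$ whose functions $B_k$, after adding constants, satisfy*

$$\sup_\eta\frac{|B_k(\eta)-B_0(\eta)|}{1+|\eta|}\to0,\qquad B_k\to B_0\ \text{ in }C^2(C). \tag{10}$$

*If $\eta^*\in C$ and $\nabla^2B_0(\eta^*)\succ0$, one can also arrange that $\nabla B_k(\eta^*)=\nabla B_0(\eta^*)$.*

**Proof.** A bounded weight $w(x_1,\dots,x_N)\ge0$ is proportional to $\Pr(Y=1|X)$ for a binary $Y$. Up to a constant, observing $Y=1$ gives $B(\eta)=N^{-1}\ln\int e^{N\eta^T\bar x}w\,d\nu^N$, where $\bar x$ is the sample mean.

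Choose an $\epsilon$-net $\sigma_1,\dots,\sigma_J$ of $\Gamma$. Each $\sigma_j$ is a finite convex combination of support points of $\nu$. For all large $n$, the set $\{|\bar x-\sigma_j|<\epsilon\}$ therefore has positive $\nu^n$-measure, and this measure is finite. Let $w$ be the sum of the indicators of these sets, the $j$th being scaled to have integral $e^{-n\beta(\sigma_j)}$. The resulting function $\tilde B$ satisfies

$$|\tilde B(\eta)-B_0(\eta)|\le2\epsilon|\eta|+\omega(\epsilon)+n^{-1}\ln J,$$

where $\omega$ is the modulus of continuity of $\beta$. Its derivatives of positive order are multiples of cumulants of a bounded vector, so they are bounded on $\mathbb R^p$.

Let $\varphi$ be a smooth probability density supported in a small ball about zero. Then $B_0*\varphi$ is close to $B_0$ in $C^2(C)$. With $\varphi$ fixed, $\tilde B*\varphi$ is close to $B_0*\varphi$ in $C^2(C)$ for small $\epsilon$ and large $n$, because the derivatives can be placed on $\varphi$. In turn, $\tilde B*\varphi$ and its first two derivatives are uniform limits on $\mathbb R^p$ of averages $k^{-1}\sum_{l=1}^k\tilde B(\eta-\xi_l)$ and their derivatives.

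Such an average is itself the function $B$ of a problem. Take $N=kn$ observations in $k$ blocks $x^{(l)}$, and use the bounded weight

$$\prod_{l=1}^k w(x^{(l)})\exp\{-n\xi_l^T\bar x^{(l)}\}.$$

This weight confines $S$ to a compact convex subset of $\Theta$, so $s$ takes values in $\Theta$. The same approximations give the first limit in (10), since $B_0$ is Lipschitz.

For the last assertion, enlarge $C$ slightly. The inverse function theorem gives $\zeta_k\to0$ with $\nabla B_k(\eta^*+\zeta_k)=\nabla B_0(\eta^*)$. Multiplying the weight by $\exp\{N\zeta_k^T\bar x\}$ replaces $B_k$ by $B_k(\cdot+\zeta_k)$. ∎

We use the lemma in the following way. Fix $\theta^*$ and $r>2$, and let $C_r=\{\theta:K(\theta^*,\theta)\le r\}$. Let $L_0$ be smooth with $\nabla^2L_0\prec0$, and let $s_0$ and $W_0$ be the gradient and Hessian of $L_0+A$ in $\eta$. Suppose that $s_0\in\Theta$ and $W_0\succ0$ on $C_{r+1}$.

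Let $B_0$ be the maximum of the tangent planes of $L_0+A$, as a function of $\eta$, at points of $C_{r+1}$. It has the form required by Lemma 1, with $\Gamma=s_0(C_{r+1})$. Moreover,

$$B_0(\eta)-A(\eta)=\max_{y\in C_{r+1}}\{L_0(y)+K(s_0(y),y)-K(s_0(y),\theta)\}, \tag{11}$$

and this equals $L_0(\theta)$ on $C_{r+1}$. We obtain problems with $L_k\to L_0$ in $C^2(C_r)$ and $\nabla L_k(\theta^*)=\nabla L_0(\theta^*)$. We call them *realizations* of $L_0$.

In any problem,

$$H(\theta^*,\theta)-K(\theta^*,\theta)=L(\theta)-L(\theta^*)-(s(\theta^*)-\theta^*)^T(\eta-\eta(\theta^*)).$$

If $\nabla L_0$ is sufficiently small on $C_{r+1}$ and $k$ is large, this difference is less than 1 in absolute value on $C_r$. Since $H(\theta^*,\cdot)$ is convex in $\eta$, it follows that

$$C_{r-2}\subset\{\theta:H(\theta^*,\theta)\le r-1\}\subset C_r . \tag{12}$$

The middle set is then a concavity region for the realization.

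**Lemma 2.** *Let $\theta^*,x\in\Theta$ and $h=\theta^*-x$. Let $\gamma^Th>0$ and $\epsilon>0$. For all small $t>0$ there is an unpenalized problem in which $(\theta^*,x)$ is admissible and $g=\nabla L(x)$ satisfies*

$$g=t\gamma+o(t),\qquad L(\theta^*)-L(x)\ge g^Th-\tfrac12g^TV(\theta^*)g-2\epsilon t^2. \tag{13}$$

**Proof.** The matrix $M=hh^T/(\gamma^Th)^2+I-\gamma\gamma^T/|\gamma|^2$ is positive definite, and $\gamma$ is the unique maximizer of $z^Th$ on the ellipsoid $z^TMz\le1$. For $z$ in this ellipsoid, define

$$\Psi(z)=\tfrac12z^TV(\theta^*)z+\epsilon\big(1-\sqrt{1-z^TMz}\big),\qquad L_0(\theta)=\min_z\{t\,z^T(\theta-\theta^*)+t^2\Psi(z)\}.$$

The minimizer $z=z(\theta)$ is interior and solves $\nabla\Psi(z)=(\theta^*-\theta)/t$. Hence $L_0$ is smooth, $\nabla L_0=tz$ and $\nabla^2L_0=-(\nabla^2\Psi(z))^{-1}\prec0$. Its maximum value is $L_0(\theta^*)=0$. As $t\to0$ we have $z(x)\to\gamma$. Since $\Psi(z)\le\frac12z^TV(\theta^*)z+\epsilon$, the function $L_0$ satisfies (13) with $\epsilon$ in place of $2\epsilon$.

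Put $r=K(\theta^*,x)+2$. We check that $W_0\succ0$ on $C_{r+1}$. With $\kappa=\epsilon/\sqrt{1-z^TMz}$,

$$\nabla^2\Psi(z)\succeq V(\theta^*)+\kappa M,\qquad\kappa\ge\max\{\epsilon,\ c|\theta-\theta^*|/t-c'\},$$

where the second bound comes from the equation for $z$ and $c>0$. Considering the cases $|\theta-\theta^*|\le\sqrt t$ and $|\theta-\theta^*|>\sqrt t$ separately, we find that $\nabla^2\Psi(z)\succeq V(\theta)+\epsilon M/2$ on $C_{r+1}$ for small $t$. By (6),

$$W_0\succeq V-V(V+\epsilon M/2)^{-1}V+O(t)\succ0 .$$

Also $s_0=\theta+O(t)\in\Theta$ on $C_{r+1}$. Thus $L_0$ has realizations, and for large $k$ they satisfy (12) and (13).

It remains to show that $\theta^*$ maximizes $L_k$ over $\Theta$. On $C_r$ this follows from $C^2$ convergence and $\nabla L_k(\theta^*)=0$. For $\theta\notin C_r$, consider (11). Its first two terms add up to at most $-ct|y-\theta^*|+O(t^2)$. When $y\in C_{r/2}$, the term $K(s_0(y),\theta)$ is bounded away from zero, uniformly in $\theta\notin C_r$ and small $t$. So, for fixed small $t$, the maximum in (11) is bounded above by a negative constant outside $C_r$. By the linear growth of $K$ in $\eta$, it is at most $-c(1+|\eta|)$ there, with a new $c>0$. The first limit in (10) completes the proof. ∎

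**Proof of Theorem 2.** *Part 1.* If $V$ is not convex, then $\gamma^T\Delta(\theta^*,x)\gamma<0$ for some $\gamma$ and some $\theta^*\ne x$. Put $h=\theta^*-x$. After perturbing $\gamma$ and possibly changing its sign, we have $\gamma^Th>0$. In the problems of Lemma 2, $x^+=x+V(x)g$. Taylor's formula, with (2) and (7), gives

$$K(\theta^*,x)-K(\theta^*,x^+)=g^Th-\tfrac12g^T\{V(\theta^*)-\Delta(\theta^*,x)\}g+O(t^3).$$

By (13), this quantity minus $L(\theta^*)-L(x)$ is at most

$$t^2\{\tfrac12\gamma^T\Delta(\theta^*,x)\gamma+2\epsilon+o(1)\},$$

which is negative when $\epsilon$, and then $t$, is small.

*Part 2.* We first find $\theta^*$, $x$ and arbitrarily small vectors $g$ such that, with $h=\theta^*-x$ and $\Delta=\Delta(\theta^*,x)$,

$$\Delta g\quad\text{and}\quad h+V'(x)[h]\,g\quad\text{are linearly independent.} \tag{14}$$

Suppose that this is impossible. The exterior product of the two vectors is a polynomial in $g$, so it vanishes identically for every pair $(\theta^*,x)$. Its linear and quadratic parts give

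$$h\wedge\Delta g=0,\qquad(V'(x)[h]\,g)\wedge\Delta g=0 .$$

Since $V$ is not affine, $\Delta\ne0$ on a nonempty open set of pairs. For such a pair, $\Delta g$ is a nonzero multiple of $h$ for almost all $g$. The symmetric matrix $V'(x)[h]$ is therefore a multiple of $hh^T$.

Fix $x$, and take nonparallel $h_1,h_2$ in a ball on which this holds. The matrices $h_1h_1^T$, $h_2h_2^T$ and $(h_1+h_2)(h_1+h_2)^T$ are linearly independent. Since $V'(x)[h]$ is linear in $h$, evaluation at the midpoint forces $V'(x)[h_1]=0$. Hence $V'(x)=0$ for an open set of $x$. By analyticity $V$ is constant, which is a contradiction.

Fix such $\theta^*$ and $x$. Choose a compact convex set $Z\subset\Theta$ with both points in its interior, and choose $r$ with $Z\subset C_{r-2}$. For a small $g$ satisfying (14), put $L_0(\theta)=g^T\theta$. Then $s_0(\theta)=\theta+V(\theta)g$, and $W_0\succ0$ on $C_{r+1}$. Let $J=W_0(x)V(x)^{-1}$ be the Jacobian of $s_0$ at $x$. Since $Jh=h+V'(x)[h]g$, (14) says that

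$$e\stackrel{\rm def}{=}J^{-1}\{s_0(\theta^*)-s_0(x)\}=h+J^{-1}\Delta g$$

is not a multiple of $h$. Choose $\gamma$ with $\gamma^Th>0>\gamma^Te$. Define the convex penalty

$$P(\theta)=g^T\theta+t\max\{0,\gamma^T(\theta^*-\theta)\}\quad\text{on }Z,\qquad P=\infty\quad\text{off }Z.$$

Consider the M step that minimizes $K(s_0(x),\cdot)+P$. For $t=0$ the point $x$ is stationary, with Hessian $V^{-1}W_0V^{-1}$ by (6) and (7). It is the unique minimizer when $g=0$, and hence also when $g$ is small. For small $t$ the minimizer is therefore unique and equals

$$x^+=x+t\,VW_0^{-1}V\gamma+O(t^2),$$

with the matrices evaluated at $x$.

Up to a constant, $D=K(s_0(\theta^*),\cdot)+P$. Its gradient at $x$ is $V^{-1}\{s_0(x)-s_0(\theta^*)\}+O(t)$. Consequently

$$D(x^+)-D(x)=-t\,\gamma^Te+O(t^2)>0 \tag{15}$$

for small $t>0$, which we now fix.

Take realizations of $g^T\theta-\epsilon|\theta-\theta^*|^2$ with $\epsilon$ small. They are concave on $Z$ and have gradient $g$ at $\theta^*$, so $\theta^*$ maximizes $\Phi$. By (12), the pair $(\theta^*,x)$ is admissible. The function $D$ and the M-step objective can be made uniformly close on $Z$ to those just considered. Since the limiting M step has a unique minimizer, the strict inequality (15) persists. ∎

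**Proof of Theorem 3.** Let $u$ be a $C^1$ function such that $U-u$ has a local minimum at $x\ne\theta^*$. For any $\gamma$ with $\gamma^T(\theta^*-x)>0$, Lemma 2 gives problems with $x^+=x+tV(x)\gamma+o(t)$. For small $t$,

$$u(x^+)-u(x)\le U(x^+)-U(x)\le0 .$$

Thus $\gamma^TV(x)\nabla u(x)\le0$ for all such $\gamma$. By (2), $\nabla u(x)$ is a nonnegative multiple of $\nabla_\theta K(\theta^*,x)$.

Near any point other than $\theta^*$, choose smooth coordinates $z$ in a closed box with $z_1=K(\theta^*,\theta)$. Put

$$U_n(z)=\min_{z'}\{U(z')+n|z-z'|^2\}.$$

For $z$ in a smaller box and $n$ large, every minimizer $z'$ is interior. By the preceding paragraph, $2n(z-z')$ is a nonnegative multiple of the first coordinate vector. The function $U_n$ is Lipschitz, and its gradient equals $2n(z-z')$ wherever it exists. So $U_n$ is a nondecreasing function of $z_1$ alone in the smaller box, and the same is true of its limit $U$.

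The positive level sets of $K(\theta^*,\cdot)$ bound compact convex bodies in the coordinates $\eta$, so they are connected when $p\ge2$. Together with continuity at $\theta^*$, this proves the first assertion.

A norm is constant on no open set. If $U(\theta)=\|\theta-\theta^*\|$, it is therefore a strictly increasing function of $K(\theta^*,\theta)$. Hence $K(\theta^*,\theta^*+v)$ is even in $v$ near zero, and its cubic term $\frac13\nabla^3A^*(\theta^*)[v,v,v]$ vanishes. If this holds for every $\theta^*$, then $A^*$ is quadratic and the family is Gaussian. In natural coordinates the cubic term is $\frac16\nabla^3A[v,v,v]$, and the conclusion is the same. ∎

## 4. Examples

We apply the results to Gaussian, Poisson and binomial complete data.

### 4.1. Gaussian models

In the linear Gaussian model of Hero and Fessler, the complete-data estimator of $\theta$ is Gaussian with covariance $\mathbf F_X^{-1}$, where $\mathbf F_X$ is the complete-data Fisher information. Thus $V$ is constant and

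$$K(\theta^*,\theta)=\tfrac12(\theta-\theta^*)^T\mathbf F_X(\theta-\theta^*).$$

Theorem 1 recovers their norm and reduces to known facts about gradient and proximal gradient steps. Theorem 3 shows that, for $p\ge2$, this norm and its multiples are the only ones that serve for all concave problems.

Next consider variance components. Let $Y_j=\sum_bZ_bu_{bj}$, $j=1,\dots,N$, with known matrices $Z_b$ and independent $u_{bj}\sim N(0,\theta_bI_{q_b})$. Assume that $\Sigma(\theta)=\sum_b\theta_bZ_bZ_b^T$ is nonsingular. The statistics $|u_{bj}|^2/q_b$ have the convex variance function $\mathrm{diag}(2\theta_b^2/q_b)$. With $\hat\Sigma=N^{-1}\sum Y_jY_j^T$, the second derivative of $L$ along a direction $\dot\Sigma$ is

$$-\tfrac12\,\mathrm{tr}\{\Sigma^{-1}\dot\Sigma\,\Sigma^{-1}\dot\Sigma\,\Sigma^{-1}(2\hat\Sigma-\Sigma)\}.$$

This is nonpositive when $\Sigma(\theta)\preceq2\hat\Sigma$ (Zwiernik, Uhler and Richards (2017)). If $\theta^*$ is an interior ML estimate, (1) therefore holds on every compact set $\{H(\theta^*,\cdot)\le\delta\}$ on which $\Sigma(\theta)\preceq2\hat\Sigma$. The components need not be identifiable.

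An unstructured covariance matrix behaves differently. For a centered bivariate normal vector $u$,

$$\mathrm{Var}(u_1^2-u_2^2)=2(\Sigma_{11}^2-2\Sigma_{12}^2+\Sigma_{22}^2),$$

which is not convex in $\Sigma$. By Theorem 2, inequality (1) fails in some concave problem for this family.

### 4.2. ECT image reconstruction

Let the complete data be independent Poisson counts with means $G_b\theta_b$, $b=1,\dots,p$, where the $G_b>0$ are known. Dividing the counts by $G_b$ gives a family with $V=\mathrm{diag}(\theta_b/G_b)$, $\Omega=\mathbb R^p$ and

$$K(a,\theta)=\sum_bG_b\{a_b\ln(a_b/\theta_b)-a_b+\theta_b\}. \tag{16}$$

Estimated images commonly have zero pixels, a case that Hero and Fessler single out as beyond their method. It can be reached here because (9) holds for every comparison point $a$.

Suppose that the conditional density of the observed $Y$ is a bounded function of the counts. Then $L=\ln F-\sum_bG_b\theta_b$ for an entire function $F$, and $s_b(a)=a_b\,\partial_b\ln F(a)/G_b$. Let $L$ be concave, and let $P$ be convex and continuous on the closed orthant. For positive $a$, inequality (9) holds on all of $\Theta$ with $\alpha=1$, and

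$$D_a(\theta)=\sum_bG_b\{s_b(a)\ln(a_b/\theta_b)-a_b+\theta_b\}+P(\theta)-P(a). \tag{17}$$

Let $\theta^*$ maximize $\Phi$ on the closed orthant. Then $F(\theta^*)>0$, so $\Phi(a)$ and (17) are continuous as $a\to\theta^*$, with $0\ln0=0$. Thus (5), with $\alpha=1$, and the inequality $D\ge0$ pass to the limit.

If $P=0$, the optimality conditions $\theta_b^*\,\partial_bL(\theta^*)=0$ give $s(\theta^*)=\theta^*$, so $D=K(\theta^*,\cdot)$. The iterates are then bounded, and the proof of part 4 of Theorem 1 applies to a cluster point in the closed orthant. This proves the following result.

**Theorem 4.** *Consider a problem with independent Poisson complete data, a bounded conditional density for the observed $Y$, and a log-likelihood that is concave on the open orthant. Let $P$ be convex, continuous and bounded below on the closed orthant, and let $\theta^*\ge0$ maximize $\Phi$ there. From every positive starting point,*

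$$D(\theta^{i+1})\le D(\theta^i)-\{\Phi(\theta^*)-\Phi(\theta^i)\},\qquad\Phi(\theta^*)-\Phi(\theta^i)\le\frac{D(\theta^0)}{i+1},$$

*where $D$ is (17) with $a=\theta^*$. If $P=0$, then $D=K(\theta^*,\cdot)$ and the iterates converge to a maximizer.*

In ECT, detector $d$ receives a Poisson count with mean $\mu_d(\theta)=\sum_bG_{db}\theta_b+r_d$, where $G_{db}\ge0$, $\sum_dG_{db}=G_b$, and $r_d\ge0$ is a known background. Suppose that the readings are conditionally independent given the counts, and that the reading of detector $d$ has likelihood $w_d(n)$ when its count is $n$. Put $F_d(\mu)=\sum_nw_d(n)\mu^n/n!$. Then $L=\sum_d\{\ln F_d(\mu_d)-\mu_d\}$, and the unpenalized EM algorithm is

$$\theta_b^{i+1}=\frac{\theta_b^i}{G_b}\sum_dG_{db}\,\frac{F_d'(\mu_d(\theta^i))}{F_d(\mu_d(\theta^i))}. \tag{18}$$

If $w_d$ is a bounded log-concave sequence without internal zeros, then $F_d$ is log-concave. This known fact (see Wu and Lange (2010)) follows from

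$$F_d''F_d-(F_d')^2=\sum_{j>k}(j-k)\{w_d(j+1)w_d(k)-w_d(j)w_d(k+1)\}\frac{\mu^{j+k-1}}{j!\,k!}\le0 .$$

So Theorem 4 applies whenever (18) preserves positivity and a maximizer exists. No rank condition on $(G_{db})$ is needed. Exact counts give the algorithm of Shepp and Vardi (1982). The theorem also covers Gaussian read-out noise (Snyder, Hammoud and White (1993)), thresholded or saturated readings, and the exact likelihood for data from which delayed coincidences have been subtracted (Yavuz and Fessler (1998)). In these cases the total count is not observed.

For positive $\theta^*$, the quadratic part of (16) in $\ln\theta$ is half of

$$\sum_bG_b\theta_b^*(\ln\theta_b-\ln\theta_b^*)^2, \tag{19}$$

the squared norm in Theorem 2 of Hero and Fessler. Their restriction to the final iterations cannot be removed, even for the Shepp-Vardi iteration with noise-free data $Y_d=\mu_d(\theta^*)$.

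To see this, let $p\ge3$ and work on the simplex $\sum_bG_b\theta_b=\sum_bG_b\theta_b^*=n$. Given $x$ in this simplex and $v$ with $v^Tx=0$, use two detectors with $G_{db}=G_b/2\pm\epsilon v_b$ and $r_d=0$. Then

$$x^+=x+4\epsilon^2n^{-1}\{v^T(\theta^*-x)\}\,V(x)v .$$

These steps realize every direction within the simplex along which $K(\theta^*,\cdot)$ has negative derivative. By the proof of Theorem 3, a continuous function that none of them increases must be a function of $K(\theta^*,\cdot)$ on the simplex.

The quantity (19) is not such a function. Its ratio to $K^2$ tends to $1/(G_1\theta_1^*)$ when only $\theta_1\to0$, and to $1/(G_1\theta_1^*+G_2\theta_2^*)$ when only $\theta_1=\theta_2\to0$. So (19) increases at some step. The increase persists if weak single-pixel detectors are added to give the system full column rank.

### 4.3. Binomial counts

Let one observation consist of a Bernoulli variable with mean $u$ and an independent binomial proportion with mean $v$, based on $q$ trials. Then $\theta=(u,v)\in(0,1)^2$ and $V=\mathrm{diag}(V_1,V_2)$, where $V_1=u(1-u)$ and $V_2=v(1-v)/q$. Here $\Delta\preceq0$, and the conclusions of Theorem 1 fail by an unbounded margin.

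**Theorem 5.** *There are an integer $q$ and a constant $c>0$ with the following property. For every $i\ge1$, this family has an unpenalized problem whose log-likelihood is strictly concave on all of $(0,1)^2$, with an interior maximizer $\theta^*$, such that the EM iterates from $\theta^0=(\frac12,\frac14)$ satisfy*

$$K(\theta^*,\theta^1)\ge i\,K(\theta^*,\theta^0),\qquad L(\theta^*)-L(\theta^i)\ge c\,K(\theta^*,\theta^0)>0 .$$

Thus no bound $L(\theta^*)-L(\theta^i)\le\epsilon_iK(\theta^*,\theta^0)$ with $\epsilon_i\to0$ holds for all concave problems in this family.

**Proof of Theorem 5.** We first build a limiting likelihood whose EM map sends $\theta^0$ to an invariant edge of the square. Choose a smooth $\chi$ on $[0,1]$ with $\chi(u)=u$ for $u\le\frac12$, $0<\chi'\le1$ and $\chi(1)<1$. Let $f_0'=-1/(1-\chi)$, $f_1=-\frac12(u-\frac12)^2$ and $\lambda(v)=\cos^2(2\pi v)$. Put

$$L_0(u,v)=(1-\lambda(v))f_0(u)+\lambda(v)f_1(u)-\kappa(v-\tfrac12)^2 .$$

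Both $f_0''$ and $f_1''$ are negative on $[0,1]$, so we can fix $\kappa$ large enough that $\nabla^2L_0\prec0$ on the closed square. The maximizer is $\theta^\circ=(\frac12,\frac12)$.

The function $u+V_1f_0'=u\{1-(1-u)/(1-\chi)\}$ is nondecreasing, and $u+V_1f_1'$ has derivative at least $\frac34$. Also $(\lambda')^2\le16\pi^2\lambda$. For large $q$, (6) therefore gives

$$(W_0)_{11}\ge\tfrac34\lambda V_1,\qquad(W_0)_{22}\ge\tfrac12V_2,$$

$$(W_0)_{12}^2=\{V_1V_2\lambda'(f_1'-f_0')\}^2\le c'\lambda V_1V_2/q,$$

with $c'$ independent of $q$. Fix $q$ so that $W_0\succeq0$ everywhere.

Now $L_0+A$ is convex in $\eta$ and differs from $A$ by a bounded function. Its conjugate is thus finite exactly on the closed square, and is continuous there (Rockafellar (1970), Theorem 10.2). The map $s_0=\theta+V\nabla L_0$ extends to a continuous self-map of the closed square. It preserves the edge $u=0$, and it sends $\theta^0$ to that edge.

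For small rational $\epsilon>0$ put $L^\epsilon=(1-\epsilon)L_0-\epsilon K(\theta^\circ,\cdot)$. By (7) and $\Delta\preceq0$,

$$V\,\nabla^2L^\epsilon\,V\preceq-\epsilon V(\theta^\circ)\quad\text{on }(0,1)^2. \tag{20}$$

The function $B_0=L^\epsilon+A$ has the form required by Lemma 1, with $\Gamma=[\epsilon/2,1-\epsilon/2]^2$.

In the proof of that lemma, use a rational grid of $\Gamma$ that includes its edges and corners. Choose $n$ so that the grid points are atoms of the sample mean, and use these atoms in place of balls. A linear function attains its maximum over a grid cell at a corner, so $\tilde B$ now approximates $B_0$ uniformly on $\mathbb R^2$. The derivatives of $B_0$ of positive order are bounded. Hence the resulting $B_k$ converge to $B_0$, with their first two derivatives, uniformly on $\mathbb R^2$. Since $V'$ is bounded, (6) and (20) show that for large $k$ the log-likelihood is strictly concave on the whole open square.

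Letting $\epsilon\to0$ along a diagonal sequence, we obtain strictly concave problems such that $L_k\to L_0$ locally uniformly, while $s_k\to s_0$ and $L_k\le L_0+o(1)$ uniformly on $(0,1)^2$. Their maximizers $\theta_k^*$ tend to $\theta^\circ$. For each fixed $i\ge1$, their $i$th iterates $\theta_k^i$ tend to a point of the edge $u=0$. Therefore

$$K(\theta_k^*,\theta^0)\to K(\theta^\circ,\theta^0)>0,\qquad K(\theta_k^*,\theta_k^1)\to\infty,$$

$$\liminf_k\{L_k(\theta_k^*)-L_k(\theta_k^i)\}\ge L_0(\theta^\circ)-\max_vL_0(0,v)>0 .$$

The last bound does not depend on $i$, and the theorem follows. ∎

## 5. Concluding Comments

For concave problems, whether (1) always holds can be read from the variance function of the complete data, without further knowledge of how the data are made incomplete. This also strengthens the implementation check proposed by Hero and Fessler. Under the hypotheses of Theorem 4, inequality (9) must hold at every iteration for any positive reference point $a$. A program can therefore be tested without first being run to its limit.

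The results have limitations. The problems constructed in Section 3 are concave on a concavity region, and not necessarily on all of $\Theta$. For unpenalized EM, convexity of $V$ is necessary for (1), but not for the weaker statement that $K$ never increases. For instance, when $p=1$ the map $s$ is nondecreasing and the iterates cannot overshoot $\theta^*$, whatever $V$ may be. We have not characterized the families with this weaker property, although Theorem 5 shows that it can fail. One-step-late and cyclic space-alternating algorithms are not covered.
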